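\documentclass[11pt]{amsproc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Classifying Phase Retrieval by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Cahill, Casazza, Jasper and Woodland which classifies phase retrieval by projections in terms of norm retrieval by vectors. The proof uses one polarization identity, treats the real and complex cases together, and includes the classification by orthonormal bases. The same identity proves their hyperplane theorem for families which are one subspace short of phase retrieval. We also correct their formula for the least number of vectors whose addition gives a frame the complement property.
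\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval entered frame theory through the work of Balan, Casazza and Edidin \cite{BCE}. Cahill, Casazza, Peterson and Woodland \cite{CCPW} studied the version in which one measures the norms of projections. They showed that subspaces of $\mathbb{R}^N$ do phase retrieval exactly when every choice of orthonormal bases for them does. Cahill, Casazza, Jasper and Woodland \cite[Theorem 3.11]{CCJW} extended this to $\mathbb{C}^N$. From it they deduced their main classification \cite[Theorem 3.15]{CCJW}, in which the bases are replaced by arbitrary families doing norm retrieval, a notion from \cite{BCCJW}.

The work in these proofs lies in a lemma: two vectors of equal norm have coefficients of equal modulus in some orthonormal basis. In \cite{CCJW} this takes three cases, a choice of phase, and computations with two explicit vectors. The simplest earlier proof we know is due to Tran and Huynh \cite[Lemma 3.1]{TH}. After setting aside the degenerate cases, they successively choose all but one of the basis vectors orthogonal to the difference of the two given vectors. They then match the last coefficients by cancelling terms in two Parseval sums.

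We argue instead that whether a projection $Q$ distinguishes $x$ from $y$ is decided by the single vector $Q(x+y)$. A subspace can be split into orthogonal lines so that this vector is unchanged on one line and is zero on the others, and the theorem follows. The identity behind this observation was used by Edidin \cite{E} for his spanning criterion in the real case; see Wang and Xu \cite{WX} for the complex case. The basis we arrive at is that of \cite{TH} for the pair $x,-y$. Since their proof is already short, our gain over it is modest and lies in the verification: one formula handles every basis vector, with no separate lemma, dimension count or cancellation of sums.

The classification is proved in Section 3. Sections 4 and 5 treat the other two principal results of \cite{CCJW}. Our proofs assume only basic linear algebra.

\section{Frames and Projections}

Let $\mathcal{H}_N$ be a real or complex Hilbert space of dimension $N$, with inner product linear in the first variable. A {\bf frame} is a finite spanning family. All projections are orthogonal, and $P_i$ denotes the projection onto a subspace $W_i$.

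\begin{definition}
Vectors $\{\varphi_j\}$ in a subspace $W$ do {\bf phase retrieval} in $W$ if any $x,y\in W$ with $|\langle x,\varphi_j\rangle|=|\langle y,\varphi_j\rangle|$ for all $j$ satisfy $x=cy$ with $|c|=1$. They do {\bf norm retrieval} in $W$ if any such $x,y$ satisfy $\|x\|=\|y\|$.

Subspaces $\{W_i\}_{i=1}^M$ do {\bf phase retrieval} if any $x,y\in\mathcal{H}_N$ with $\|P_ix\|=\|P_iy\|$ for all $i$ satisfy $x=cy$ with $|c|=1$.
\end{definition}

For every projection $Q$ we have
\begin{equation}\label{pol}
\|Qx\|^2-\|Qy\|^2=\re\langle Q(x+y),x-y\rangle,
\end{equation}
because the cross terms $\langle Qy,x\rangle$ and $\langle Qx,y\rangle$ are complex conjugates.

\section{Phase Retrieval and Norm Retrieval}

We now prove Theorems 3.11 and 3.15 of \cite{CCJW} together.

\begin{theorem}\label{main}
For subspaces $\{W_i\}_{i=1}^M$ of $\mathcal{H}_N$, the following are equivalent:
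\begin{enumerate}
\item $\{W_i\}_{i=1}^M$ does phase retrieval.
\item Whenever $\Phi_i\subset W_i$ is a finite family doing norm retrieval in $W_i$ for each $i$, the union of the $\Phi_i$ does phase retrieval in $\mathcal{H}_N$.
\item Whenever $\Phi_i$ is an orthonormal basis of $W_i$ for each $i$, the union of the $\Phi_i$ does phase retrieval in $\mathcal{H}_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Suppose $|\langle x,\varphi\rangle|=|\langle y,\varphi\rangle|$ for all $\varphi$ in the union. For $\varphi\in\Phi_i$ this reads $|\langle P_ix,\varphi\rangle|=|\langle P_iy,\varphi\rangle|$. So $\|P_ix\|=\|P_iy\|$ for all $i$, and (1) applies.

$(2)\Rightarrow(3)$: An orthonormal basis does norm retrieval.

$(3)\Rightarrow(1)$: Suppose $\|P_ix\|=\|P_iy\|$ for all $i$, and put $u=x+y$. Take an orthonormal basis $\Phi_i$ of $W_i$, containing $P_iu/\|P_iu\|$ if $P_iu\ne0$. If $Q$ is the projection onto the span of a vector $\varphi\in\Phi_i$, then $Qu=QP_iu$ is $P_iu$ or $0$. So by \eqref{pol},
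\[
|\langle x,\varphi\rangle|^2-|\langle y,\varphi\rangle|^2
=\re\langle Qu,x-y\rangle
\in\bigl\{\|P_ix\|^2-\|P_iy\|^2,\ 0\bigr\}=\{0\}.
\]
Now (3) gives $x=cy$ with $|c|=1$.
\end{proof}

\begin{remark}
Finiteness was never used. If infinite families $\Phi_i$ are allowed, the same proof applies to any collection of closed subspaces of any real or complex Hilbert space.
\end{remark}

It is no accident that the proofs of this theorem lead to similar bases. In a real plane there is in general no other choice.

\begin{example}
Let $W$ be a real plane with projection $P$, and let $Px,Py$ be independent and of equal norm. A vector $\varphi\in W$ satisfies $|\langle x,\varphi\rangle|=|\langle y,\varphi\rangle|$ exactly when it is orthogonal to $P(x+y)$ or to $P(x-y)$. These two vectors are orthogonal to each other, so $\varphi$ must be a multiple of one of them. A family doing norm retrieval spans $W$, so it needs both directions.
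\end{example}

\section{Adding vectors to allow phase retrieval}

A family has the {\bf complement property} if in each partition of it into two parts, at least one part spans. In $\mathbb{R}^N$ this is equivalent to phase retrieval \cite{BCE}. Given a frame $\{\varphi_i\}_{i=1}^M$, write $r(I)=\dim\lspan\{\varphi_i\}_{i\in I}$, and call $I$ {\bf deficient} if $r(I)<N$ and $r(I^c)<N$.

According to \cite[Theorem 4.1]{CCJW}, the least number of vectors which must be added to obtain the complement property is
\[
k_0=N-\min\{r(I^c): r(I)<N\}.
\]
This is a lower bound, but it is not always attained. The generic choice of new vectors made in \cite{CCJW} does work once we take into account that a partition may divide them between its two parts.

\begin{theorem}\label{add}
Let $\{\varphi_i\}_{i=1}^M$ be a frame for $\mathbb{R}^N$ which fails the complement property. The least number of vectors whose addition gives the complement property is
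\[
k=\max\{2N-1-r(I)-r(I^c): I\text{ is deficient}\}.
\]
\end{theorem}

\begin{proof}
Let $I$ attain the maximum. Given fewer than $k$ new vectors, we can assign at most $N-1-r(I)$ of them to $I$ and the rest, at most $N-1-r(I^c)$ in number, to $I^c$. Then neither part spans.

Conversely, add $k$ vectors in turn, each outside the finitely many proper subspaces spanned by vectors already present. The vectors indexed by any set $I$, together with any $t$ new vectors, then span a space of dimension $\min\{N,r(I)+t\}$. Suppose the enlarged family had a partition into two non-spanning parts, with old vectors indexed by $I$ and $I^c$. Then $I$ would be deficient and $r(I)+r(I^c)+k\le 2N-2$, contrary to the definition of $k$.
\end{proof}

\begin{example}
In $\mathbb{R}^4$ take the frame formed by the two triples
\[
\{e_1,e_2,e_1+e_2\},\qquad \{e_3,e_4,e_3+e_4\}.
\]
A non-spanning subset omits at least two vectors from one triple, so its complement has rank at least $2$. Equality holds when the subset is the first triple, so $k_0=2$. However, after any two vectors are added, we can join one to each triple and obtain two non-spanning parts. Thus at least three vectors are needed, in agreement with the result on orthogonal sums in \cite[Theorem 4.3]{CCJW}.
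\end{example}

\section{Subspaces which fall short of phase retrieval}

Finally we prove the hyperplane theorem \cite[Theorem 5.1]{CCJW}. We need one half of Edidin's criterion \cite{E}, whose complex case appears in Casazza and Tremain \cite{CT}. It also follows from \eqref{pol}.

\begin{lemma}\label{span}
If $\{W_i\}_{i=1}^M$ does phase retrieval and $u\neq0$, then $\{P_iu\}_{i=1}^M$ spans $\mathcal{H}_N$.
\end{lemma}

\begin{proof}
Let $v$ be orthogonal to every $P_iu$. By \eqref{pol}, $\|P_i(u+v)\|=\|P_i(u-v)\|$ for all $i$. Hence $u+v=c(u-v)$ for some scalar $c$, that is, $(1+c)v=(c-1)u$. Taking inner products with $P_iu$ gives $(c-1)\|P_iu\|^2=0$. Some $P_iu$ is nonzero, since the projections distinguish $u$ from $0$. So $c=1$ and $v=0$.
\end{proof}

The theorem of \cite{CCJW} is the case $s=1$ of the next result, which does not need their assumption that the family is minimal. The choice of $u$ below is the one used in \cite{E,CT} to relate spanning to the complement property.

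\begin{theorem}
Let $\{W_i\}_{i=1}^M$ do phase retrieval in $\mathcal{H}_N$. Delete $s$ of the subspaces, choose orthonormal bases for the others, and suppose their union is partitioned into non-spanning sets $F_1$ and $F_2$. Then
\[
\dim\lspan F_1\ge N-s\quad\text{and}\quad \dim\lspan F_2\ge N-s.
\]
In particular, if $s=1$ then both sets span hyperplanes.
\end{theorem}

\begin{proof}
Take $u\ne0$ orthogonal to $F_1$. If $W_i$ was not deleted, expanding $P_iu$ in the chosen basis shows that $P_iu\in\lspan F_2$. By Lemma \ref{span}, $F_2$ and the remaining $s$ vectors $P_iu$ together span $\mathcal{H}_N$. So $\dim\lspan F_2\ge N-s$, and the same holds for $F_1$ by symmetry.
\end{proof}

\end{document}
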